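# Answer Set Solving with Bounded Treewidth: The Cost of Weight and Choice Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming solves ground answer set programs in linear time once the incidence treewidth $k$ and the largest bound $\ell$ of a weight rule are fixed. For programs with disjunctive, choice, weight and optimization rules, the algorithm of Fichte, Hecher, Morak and Woltran has a factor $2^{2^{k+2}\max\{3,\ell\}^{k+1}}$ in its runtime. For $k,\ell\ge2$, we lower the exponent to $O(\min\{k,\ell\}\cdot(\ell+1)^{k-1}/\sqrt k)$, also for counting optimal answer sets with unit-cost arithmetic. Under the Exponential Time Hypothesis, the new exponent is optimal up to a constant factor for every fixed $k\ge5$ and for every fixed $\ell\ge2$. Under the same hypothesis, the optimal exponent for programs with choice rules but no weight rules is $\Theta(3^k/\sqrt k)$. If no weight rule is recursive, the dependence on $\ell$ is polynomial for each $k$.

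## 1 Introduction

A small structural parameter can make a hard problem tractable, but the benefit depends on how fast the runtime grows with that parameter. For treewidth, this growth is usually governed by the size of the tables in a dynamic programming (DP) algorithm. One therefore wants to know how much information such tables have to hold.

In answer set programming (ASP), the tables are large because solutions must be minimal. Jakl et al. [10] gave a DP algorithm for disjunctive programs that is double-exponential in the treewidth. Fichte et al. [6] extended it to choice, weight and optimization rules. For incidence treewidth $k$ and weight rules with bounds at most $\ell$, their runtime is
$$O\big(2^{2^{k+2}\max\{3,\ell\}^{k+1}}\cdot\|I(\Pi)\|\big),$$
where $\|I(\Pi)\|$ is the size of the incidence graph. We know of no better bound for this language. The Exponential Time Hypothesis (ETH) excludes a factor $2^{2^{o(k)}}$ already for disjunctive programs; see Hecher and Kiesel [8], and Lampis and Mitsou [12] for the corresponding result on quantified formulas. This determines neither the base of the inner exponential nor the role of $\ell$. Pichler et al. [14] studied weight constraints without disjunction. They showed that unary weights admit polynomial time for each fixed treewidth, whereas binary weights give NP-hardness.

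In this paper, we show that the governing quantity is
$$W(k,\ell):=(\ell+1)^{k-1}/\sqrt k .$$
For $k,\ell\geq 2$, our algorithm has exponent $O(\min\{k,\ell\}\cdot W(k,\ell))$. This is smaller than the exponent of [6] by a factor $\Omega(\ell^2\,1.5^k/\sqrt k)$. Conversely, for all $k\ge5$ and $\ell\ge2$, we encode SAT instances of size $\Omega(W(k,\ell))$ in programs of treewidth at most $k$. Under ETH, the optimal dependence is therefore
$$2^{\Theta(\ell^{k-1})}\ \text{ for fixed }k\ge5,\qquad 2^{\Theta((\ell+1)^k/\sqrt k)}\ \text{ for fixed }\ell\ge2 .$$
In particular, and in contrast to [14], consistency is NP-hard at treewidth five even with unary weights. We also determine the cost of choice rules under ETH, and we show that the exponential dependence on $\ell$ disappears if no weight rule is recursive.

We keep the witnesses, counterwitnesses and rule-states of [6, 10]. Discarding dominated states is a familiar technique, used for automata [3] and for quantified formulas [2]; we analyze it with an antichain count of Falgas-Ravry et al. [5]. Our reductions use the saturation method of Eiter and Gottlob [4]. Like those of Foucaud et al. [7], they send the elements of an antichain through a small separator. The main new ingredient is a construction in which all $k$ vertices of the separator carry data, with no vertex reserved for control or saturation.

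## 2 Formal Background

We write $[m]:=\{0,\dots,m-1\}$ and compare vectors coordinatewise.

### 2.1 Answer Set Programming

We use the language of [6]. A *program* $\Pi$ is a finite set of rules over atoms $\mathrm{at}(\Pi)$. A disjunctive, choice or weight rule $r$ has pairwise disjoint sets of head atoms $H_r$, positive body atoms $B_r^+$ and negative body atoms $B_r^-$. A weight rule has at most one head atom, a bound $\mathrm{bnd}(r)\in\mathbb N$, and a weight $\mathrm{wght}(r,a)\in\mathbb N$ for each body atom $a$. For $C\subseteq M\subseteq\mathrm{at}(\Pi)$, the set $C$ satisfies the *reduct* $r^M$ if

- $r$ is *disjunctive*, and $B_r^-\cap M\ne\emptyset$ or $B_r^+\not\subseteq C$ or $H_r\cap C\neq\emptyset$;
- $r$ is a *choice rule*, and $B_r^-\cap M\ne\emptyset$ or $B_r^+\not\subseteq C$ or $H_r\cap M\subseteq C$;
- $r$ is a *weight rule*, and $H_r\cap C\ne\emptyset$ or the atoms of $(B_r^+\cap C)\cup(B_r^-\setminus M)$ have total weight below $\mathrm{bnd}(r)$.

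The reduct $\Pi^M$ consists of all these $r^M$. The set $M$ is a *model* if it satisfies $\Pi^M$, and an *answer set* if it is the only subset of $M$ that does so. A proper subset satisfying $\Pi^M$ is a *counterwitness*. A program is *consistent* if it has an answer set.

An *optimization rule* charges a non-negative integer cost whenever a given literal is true. Answer sets of least total cost are *optimal*. By *solving* $\Pi$ we mean deciding consistency, counting the optimal answer sets, and returning one if there is any. Arithmetic on weights, costs and counts has unit cost; counts have at most $|\mathrm{at}(\Pi)|+1$ bits.

**Example 1.** Let $\Pi$ consist of $a\vee b\leftarrow$, $a\leftarrow c$, $b\leftarrow c$, and the weight rule $r$ given by $c\leftarrow2\le\{a=1,b=2\}$. Its only answer set is $\{a\}$, which is a counterwitness to the model $\{a,b,c\}$.

### 2.2 Tree Decompositions

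The *incidence graph* $I(\Pi)$ joins each rule to the atoms occurring in it, and $\|I(\Pi)\|$ counts its vertices and edges. A *tree decomposition* (TD) assigns a *bag* of vertices to each node of a rooted tree. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. The *treewidth* of $\Pi$ always means the least width of a TD of $I(\Pi)$.

A TD is *nice* if its root and leaves have empty bags and every inner node either *introduces* one vertex, *removes* one vertex, or *joins* two children that have the same bag as itself. For treewidth at most $k$, a nice TD of width at most $k$ with $O(k\|I(\Pi)\|)$ nodes can be found in time $2^{O(k^3)}\|I(\Pi)\|$ [1, 11].

For a node $t$, let $A_t$ and $\Pi_t$ be the atoms and rules in its bag. Let $F_t$ and $\Pi_{<t}$ be the atoms and rules removed in the subtree rooted at $t$. A removed vertex has all its neighbors in $A_t\cup F_t\cup\Pi_t\cup\Pi_{<t}$.

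### 2.3 Antichains and ETH

**Proposition 1** ([5], Theorem 2.1 and Lemma 2.4). *For all $q,d\ge2$, the poset $[q]^d$ has $2^{O(q^{d-1}/\sqrt d)}$ antichains, where the hidden constant is absolute.*

A CNF formula is *sparse* if every clause has one to three literals and every variable occurs at most three times. Its *size* $N\geq 1$ is the number of literal occurrences. Satisfiability of sparse formulas is NP-hard, by a linear-size reduction from 3-SAT [15]. By the sparsification lemma [9], it has no $2^{o(N)}$-time algorithm unless ETH fails.

## 3 ASP via Dynamic Programming on Antichains

In this section, $k,\ell\ge2$, the program $\Pi$ has treewidth at most $k$, and its weight rules have bounds at most $\ell$. We delete the optimization rules from $I(\Pi)$ and charge their costs to their atoms.

### 3.1 Rules as Inequalities

We give each rule $r$ a threshold $\beta_r$, and each atom $a$ a *load* $\lambda_r(a,M,C)$. The load is $0$ except in the following cases.

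| Rule | $\beta_r$ | Load $-\infty$ for atoms in | Other loads |
|---|---|---|---|
| disjunctive | $0$ | $(H_r\cap C)\cup(B_r^+\setminus C)\cup(B_r^-\cap M)$ | none |
| choice | $1$ | $(B_r^+\setminus C)\cup(B_r^-\cap M)$ | $1$ on $H_r\cap(M\setminus C)$ |
| weight | $\mathrm{bnd}(r)$ | $H_r\cap C$ | $\mathrm{wght}(r,a)$ on $(B_r^+\cap C)\cup(B_r^-\setminus M)$ |

Comparing this table with Section 2.1 gives the following.

**Observation 1.** *A set $C\subseteq M$ satisfies $r^M$ if and only if $\sum_a\lambda_r(a,M,C)<\beta_r$.*

Thus a smaller load is always at least as good, whatever the type of the rule.

### 3.2 Tables of Minimal Profiles

Let $C\subseteq M\subseteq A_t\cup F_t$. The *profile* of $C$ at $t$ is $(C\cap A_t,\delta,x)$. The bit $\delta$ is $1$ exactly if $C\cap F_t\ne M\cap F_t$, and
$$x(r):=\min\Big\{\beta_r,\ \sum_{a\in F_t}\lambda_r(a,M,C)\Big\}\qquad(r\in\Pi_t).$$
A profile is *dead* if $x(r)=\beta_r$ for some weight rule $r\in\Pi_t$ whose head atom lies in $F_t$. The set $C$ is *viable* if it satisfies $(\Pi_{<t})^M$ and its profile is not dead.

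We put $(Y,\delta,x)\le(Y',\delta',x')$ if $Y=Y'$, $\delta=\delta'$ and $x\le x'$. The *signature* of $M$ is $(M\cap A_t,\mathcal C)$, where $\mathcal C$ is the set of minimal profiles of its viable subsets.

The table $\tau_t$ has one row for each signature that occurs. The row stores the least cost on $F_t$ of a set $M$ with this signature, and the number of such sets attaining that cost. Below, $\oplus$ is coordinatewise addition capped at the thresholds.

**Algorithm ANTI.** Process the nodes bottom-up. Transform each child row with signature $(X,\mathcal C)$ as follows, keeping its cost and count unless stated otherwise.

1. *Leaf.* Create the signature $(\emptyset,\{(\emptyset,0,\emptyset)\})$ with cost $0$ and count $1$.
2. *Introduce atom $a$.* Keep the row. Add a copy with signature $(X\cup\{a\},\ \mathcal C\cup\{(Y\cup\{a\},\delta,x):(Y,\delta,x)\in\mathcal C\})$.
3. *Introduce rule $r$.* Extend every profile by $x(r):=0$.
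4. *Remove atom $a$.* In every profile $(Y,\delta,x)$, replace $x$ by $x\oplus(\lambda_r(a,X,Y))_{r\in\Pi_t}$, and set $\delta:=1$ if $a\in X\setminus Y$. Add the cost of the value of $a$ in $X$. Then delete $a$ from $X$ and from every $Y$.
5. *Remove rule $r$.* Keep the profiles with $x(r)+\sum_{a\in A_t}\lambda_r(a,X,Y)<\beta_r$, and delete the coordinate $r$.
6. *Join.* For rows $(X,\mathcal C')$ and $(X,\mathcal C'')$ of the two children, form all $(Y,\delta'\vee\delta'',x'\oplus x'')$ with $(Y,\delta',x')\in\mathcal C'$ and $(Y,\delta'',x'')\in\mathcal C''$. Add the costs and multiply the counts.

After each step, discard the dead profiles and then the non-minimal ones. Merge rows with equal signatures by taking the least cost and summing the counts that attain it.

**Example 2.** In Example 1, consider a node with bag $\{c,r\}$ below which all other vertices have been removed. For $M=\{a,b,c\}$, the viable sets $\{a\}$, $\{b\}$, $\{a,b\}$ and $M$ have profiles $(\emptyset,1,1)$, $(\emptyset,1,2)$, $(\emptyset,0,2)$ and $(\{c\},0,2)$. The second profile is discarded. The first survives the removal of $r$ and shows that $M$ is not an answer set.

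**Theorem 1.** *ANTI computes the tables $\tau_t$. The answer sets of $\Pi$ are exactly the sets whose signature at the root is $(\emptyset,\{(\emptyset,0,\emptyset)\})$.*

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *For $k,\ell\ge2$, a program of treewidth at most $k$ whose weight rules have bounds at most $\ell$ can be solved in time*
$$2^{O(\min\{k,\ell\}\cdot(\ell+1)^{k-1}/\sqrt k)}\cdot\|I(\Pi)\|,$$
*where the hidden constant is absolute.*

*Proof (Idea).* Each coordinate of a stored profile ranges over a chain of at most $\ell+1$ values. By Proposition 1, a bag with at most $k$ elements then has $2^{O(W(k,\ell))}$ signatures. After regrouping the joins, every table at a bag with $k+1$ elements arises from at most $k+1$ such tables. Appendix A.2 gives the details. ∎

### 3.3 Non-Recursive Weight Rules

The *dependency graph* has an arc from each atom of $B_r^+$ to each atom of $H_r$, for every rule $r$. A weight rule is *recursive* if its head atom lies in the same strongly connected component as one of its positive body atoms.

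**Theorem 3.** *In the setting of Theorem 2, if no weight rule is recursive, then $\Pi$ can be solved in time $\ell^{O(k)}\,2^{O(3^k/\sqrt k)}\cdot\|I(\Pi)\|$.*

*Proof.* See Appendix A.3. ∎

## 4 Lower Bounds

### 4.1 Weight Rules

**Theorem 4.** *There are a constant $\gamma>0$ and an algorithm with the following property. Given $k\ge5$, $\ell\ge2$ and a sparse formula $\varphi$ of size $N\le\gamma W(k,\ell)$, it computes a program of disjunctive and weight rules in time polynomial in $N$, $k$ and $\ell$. The program has treewidth at most $k$, has all weights and bounds at most $\ell$, and is consistent if and only if $\varphi$ is satisfiable.*

*Proof (Idea).* A candidate answer set chooses a truth assignment and one literal occurrence in each clause. A counterwitness exhibits a chosen occurrence that is false. It writes the name of this occurrence into $k$ weight rules on behalf of the variable, and checks the name on behalf of the clause. Names come from an antichain, so inequalities suffice to check equality. Two of the $k$ rules also carry a five-valued control state in their leading digits. Their heads point in opposite directions, which closes the cycle needed for saturation. Appendices A.4 and A.5 give the full proof. ∎

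**Corollary 1.** *Consider the consistency problem for programs of treewidth at most $k$ with weights and bounds at most $\ell$.*

1. *For each fixed $k\ge5$, it is NP-hard even if $\ell$ is given in unary. Unless ETH fails, it cannot be decided in time $2^{o(\ell^{k-1})}\|I(\Pi)\|^{O(1)}$.*
2. *For each fixed $\ell\ge2$, unless ETH fails, it cannot be decided in time $2^{o((\ell+1)^k/\sqrt k)}\|I(\Pi)\|^{O(1)}$.*

*Proof.* Given $\varphi$, choose the free parameter as small as possible subject to $N\le\gamma W(k,\ell)$. Then $W(k,\ell)=O(N)$, and the reduction of Theorem 4 runs in time polynomial in $N$. Either algorithm would decide $\varphi$ in time $2^{o(N)}$. ∎

In both cases $\min\{k,\ell\}$ is bounded, so the exponent of Theorem 2 matches up to a constant factor.

### 4.2 Choice Rules

If all rules are disjunctive, a bag admits at most $2^{k+2}$ profiles, and the factor $2^{O(2^k)}$ suffices. Choice rules raise the inner base from two to three.

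**Theorem 5.** *Programs of treewidth at most $k$ without weight rules can be solved in time $2^{O(3^k/\sqrt k)}\|I(\Pi)\|$. Unless ETH fails, their consistency cannot be decided in time $2^{o(3^k/\sqrt k)}\|I(\Pi)\|^{O(1)}$.*

*Proof.* The upper bound is Theorem 2 with $\ell=2$. The lower bound is proved in Appendix A.6. ∎

## 5 Conclusion

We improved the runtime of solving programs with disjunctive, choice, weight and optimization rules on incidence graphs of small treewidth. Under ETH, the exponent is optimal up to a constant factor whenever $k\ge5$ or $\ell\ge2$ is fixed. Two questions remain open. Theorem 4 does not cover treewidth at most four. Moreover, when $k$ and $\ell$ grow together, the exponents in Theorems 2 and 4 differ by a factor of order $\min\{k,\ell\}$.

## A Omitted Proofs

### A.1 Proof of Theorem 1 (Correctness of ANTI)

First suppose that non-minimal profiles are kept. We show by induction that, for each $M$, the steps produce exactly the profiles of its viable subsets. Capping loses nothing, because loads are non-negative or $-\infty$.

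A set that is viable at $t$ restricts to a viable set at each child. Indeed, suppose a rule $r$ makes its profile dead at a child. Only the head of $r$ can have load $-\infty$, and it has already been counted. So the profile is dead at $t$ too, or $r$ is removed at $t$ and violated.

Leaves are immediate. The other node types are handled as follows.

- An introduced atom occurs in no removed rule. It affects neither viability nor $\delta$ nor $x$.
- An introduced rule contains no atom of $F_t$, so its coordinate is $0$.
- A removed atom moves from $A_t$ to $F_t$, which is the update in step 4.
- A removed rule has all its atoms in $A_t\cup F_t$. By Observation 1, step 5 tests its reduct.
- At a join, the removed atoms of the two children are disjoint, and no removed rule contains a removed atom of the other child. Subsets of $M$ thus correspond to pairs of subsets agreeing on $A_t$, and their loads add.

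All maps applied to profiles preserve the order in each argument. All tests, including that of not being dead, remain true when a profile decreases. Hence the minimal output profiles are determined by the minimal input profiles, and the others may be discarded.

The signature at $t$ is therefore the stated function of the child signatures and, in step 2, of the value of the new atom. Every $M$ decomposes uniquely into such data, and its cost is additive over $F_t$. This proves that costs and counts are correct.

At the root, viable means satisfying $\Pi^M$, and $\delta=0$ means $C=M$. This gives the last claim. An optimal answer set is recovered by following pointers to cheapest child rows. ∎

### A.2 Proof of Theorem 2 (Runtime Bound)

Put $q:=\ell+1\ge3$ and $W:=W(k,\ell)$.

**Lemma 1.** *For $j\ge2$, a node whose bag has at most $j$ elements has $2^{O(W(j,\ell))}$ signatures.*

*Proof.* In a profile that is not dead, the coordinate of a rule lies in

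- $\{-\infty,0\}$ for a disjunctive rule;
- $\{-\infty,0,1\}$ for a choice rule;
- $\{-\infty,0,\dots,\beta_r-1\}$ for a weight rule with head atom in $F_t$;
- $\{0,\dots,\beta_r\}$ for any other weight rule.

Each set is a chain of at most $q$ values and depends only on the node. If the bag has $a$ atoms, a signature is thus described by $a$ bits and $2^{a+1}$ antichains of $[q]^{j-a}$. For $a\le j-2$, Proposition 1 bounds the logarithm of the number of signatures by a constant times
$$2^a\frac{q^{j-a-1}}{\sqrt{j-a}}\le\Big(\frac23\Big)^a\sqrt{a+1}\cdot\frac{q^{j-1}}{\sqrt j}\le W(j,\ell).$$
For $a\in\{j-1,j\}$, embed the antichains in $[q]^2$. The resulting bound is within a constant factor of the one for $a=j-2$. ∎

Compute a nice TD of width at most $k$. This is affordable because $k^3=O(W)$. Call a node *full* if its bag has $k+1$ elements. By Lemma 1, full nodes have $2^{O(\ell W)}$ rows and all other nodes have $2^{O(W)}$ rows.

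A maximal connected set of full nodes has a common bag $S$. It is a binary tree of join nodes whose leaves are introduce nodes. Below each of these leaves hangs a subtree with root bag $S\setminus\{v\}$ for some $v\in S$.

We regroup these subtrees. For each $v$, first join all subtrees with root bag $S\setminus\{v\}$, and then introduce $v$ once. Finally, join the at most $k+1$ results. This takes linear time and yields a nice TD of the same width with no more nodes. An introduce step at most doubles the number of rows, and a join at most multiplies the numbers of rows. Full nodes therefore now also have at most $(2\cdot2^{O(W)})^{k+1}=2^{O(kW)}$ rows.

A row has at most $2(q+1)^{k+1}=2^{O(W)}$ profiles. Each step takes time polynomial in the sizes of the tables involved, apart from reading the adjacency list of a removed vertex. Every vertex is removed once. Summing over the $O(k\|I(\Pi)\|)$ nodes proves the theorem. ∎

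### A.3 Proof of Theorem 3 (Non-Recursive Weight Rules)

Modify the loads so that a positive body atom of a weight rule contributes its weight whenever it lies in $M$. This can only increase loads, and it changes nothing for $C=M$. We claim that a model $M$ with a counterwitness $C$ also has a counterwitness under the modified loads. The argument is the usual restriction of an unfounded set to one component [13].

Choose a strongly connected component $S$ that meets $M\setminus C$ and is not reachable from another such component. Put $C':=M\setminus(S\setminus C)$, so that $C\subseteq C'\subsetneq M$. On all atoms outside $S$ from which $S$ is reachable, $C$, $C'$ and $M$ agree. On $S$, the sets $C$ and $C'$ agree.

Suppose $C'$ violates a rule $r$ under the modified loads. Since $M$ is a model, $r$ has a head atom in $M\setminus C'\subseteq S$. If $r$ is a disjunctive or choice rule, then $C$ and $C'$ agree on $B_r^+$. If $r$ is a weight rule, then $B_r^+$ avoids $S$, so $C$ and $M$ agree on $B_r^+$. In both cases $C\subseteq C'$ implies that $C$ violates $r^M$, a contradiction.

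We may therefore run ANTI with the modified loads, and Appendix A.1 applies unchanged. Within one signature, the coordinate of a weight rule now takes only $-\infty$ and one finite value determined by $M$. There are at most $(\ell+1)^{k+1}$ choices for these finite values. Once they are fixed, the count in Lemma 1 applies with $q=3$. The time bound follows as in Appendix A.2. ∎

### A.4 Tools for the Reductions

**Lemma 2.** *A product $Q$ of $d$ chains, each with at most $q$ elements, has an antichain of size at least $|Q|/(3q\sqrt d)$. For any $N$ up to this bound, $N$ of its elements can be listed in time polynomial in $N$, $d$ and $q$.*

*Proof.* Identify each chain with an initial segment of $\mathbb N$. The coordinate sum of a uniformly random point has variance at most $dq^2/12$. By Chebyshev's inequality, at least $2|Q|/3$ points have a sum within $q\sqrt d/2$ of the mean. At most $2q\sqrt d$ sums lie in this range, and points with equal sums form an antichain. Counting suffixes with a given sum by dynamic programming lets us find the largest level and list its points. ∎

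Fix a sparse formula $\varphi$. Call its variables and clauses *items*. Every literal occurrence $e$ belongs to one variable and one clause. The *selection facts* are $\sigma_u^+\vee\sigma_u^-\leftarrow$ for each variable $u$, and $\bigvee_{e\in u}\sigma_e\leftarrow$ for each clause $u$. A *selection* $\Sigma$ consists of exactly one atom from each of these facts.

For an occurrence $e$ of an item $u$, define $\sigma(u,e)$ as follows. If $u$ is a clause, it is $\sigma_e$. If $u$ is a variable, it is $\sigma_u^-$ for positive $e$ and $\sigma_u^+$ for negative $e$. The item $u$ *marks* $e$ if $\sigma(u,e)\in\Sigma$. A *conflict* is an occurrence marked by both of its items, that is, a false literal chosen by its clause. Hence $\varphi$ is satisfiable if and only if some selection has no conflict.

**Lemma 3** (Saturation). *Let the atoms of $\Pi$ be the selection atoms and a further set $Z$, with $p\in Z$. Let $\Pi$ consist of the selection facts, the constraint $\leftarrow\neg p$, and rules with non-empty heads in $Z$ in which selection atoms occur only negated. Suppose that*

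- *(S1) the negation-free disjunctive and weight rules derive all of $Z$ from $p$; and*
- *(S2) for every selection $\Sigma$, some subset of $\Sigma\cup Z$ without $p$ satisfies $\Pi^{\Sigma\cup Z}$ if and only if $\Sigma$ has a conflict.*

*Then $\Pi$ is consistent if and only if $\varphi$ is satisfiable.*

*Proof.* An answer set contains $p$, and hence $Z$. In its reduct, selection atoms occur only in the selection facts. By minimality, it equals $\Sigma\cup Z$ for a selection $\Sigma$.

Conversely, every set $\Sigma\cup Z$ is a model. A subset satisfying its reduct contains $\Sigma$, and by (S1) it is a proper subset exactly if it omits $p$. By (S2), $\Sigma\cup Z$ is an answer set exactly if $\Sigma$ has no conflict. ∎

### A.5 Proof of Theorem 4 (Weight Rules)

Put $\Delta:=\max\{1,\lfloor\ell/18\rfloor\}$, so that $\Delta\ge(\ell+1)/36$. By Lemma 2, the box $[\Delta]^2\times[\ell+1]^{k-2}$ has an antichain of size $\Omega(W(k,\ell))$. For small enough $\gamma$, we can thus give the occurrences distinct names $\kappa(e)=(\kappa_1(e),\dots,\kappa_k(e))$ in this box such that
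$$\kappa(e)\le\kappa(e')\ \Longrightarrow\ e=e'. \tag{1}$$
We first describe a machine that searches for a conflict. We then encode it as a program and bound the treewidth.

#### The machine

The machine has states $0,\dots,4$, registers $1,\dots,k$ and rounds $0,\dots,J$. Round $j$ offers two sets of options.

- A *tuple* $(s,a,s',b)\in T_j$ has $a\in[2\Delta]$ and $b\in[\Delta]$. It moves from state $s$ to state $s'$, tests register 1 against $a$, and sets that register to $b$.
- A *triple* $(\hat s,\hat a,\hat b)\in U_j$ has $\hat a,\hat b\in[\Delta]$. It applies when the new state is $\hat s$, tests register 2 against $\hat a$, and sets that register to $\hat b$.

A round may have one of three further features. In a *guarded* round, some triples carry a selection atom as a guard. In a round that *writes* to a register $i\ge3$, every triple carries an amount in $[\ell+1]$. Finally, a round may *probe* a register $i\ge3$ with a threshold $\theta<\ell$. All writing rounds precede all probing rounds.

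Choose one tuple and one triple in every round, and index their entries by the round. Let $R_i$ be the total amount that the chosen triples write to register $i$. Put $\zeta_j:=1$ if round $j$ probes a register $i$ with $R_i>\theta$, and $\zeta_j:=0$ otherwise. The choice is a *run under $\Sigma$* if all guards of chosen triples lie in $\Sigma$ and, for $1\le j\le J$,
$$s_j=s'_{j-1},\qquad \hat s_j=s'_j,\qquad 2b_{j-1}+\zeta_j\le a_j,\qquad \hat b_{j-1}\le\hat a_j. \tag{2}$$

An *idle move* $s\to s'$ consists of the tuples $(s,2v+1,s',v)$ and the triples $(s',v,v)$ for all $v\in[\Delta]$, with amount $0$ in a writing round. In a run, an idle move never decreases $b$ or $\hat b$. It can always leave both unchanged, whatever $\zeta_j$ is.

Round $0$ has only the tuple $(0,0,0,0)$ and the triple $(0,0,0)$. We then process all variables, followed by all clauses. An item $u$ with occurrences $e_1,\dots,e_g$, where $g\le3$, contributes the following rounds.

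1. An *opening round* has the idle moves $0\to0$, $4\to4$, and $0\to m$ for $1\le m\le g$. Its triples with state $m$ are guarded by $\sigma(u,e_m)$.
2. For each $m=1,\dots,g$ there is a *block* of rounds. In these rounds, every state $s\ne m$ has the idle move $s\to s$, while state $m$ has one tuple and one triple. Write $\kappa=\kappa(e_m)$.
   - If $u$ is a variable, the block has one round writing to each register $i=3,\dots,k$. State $m$ has the tuple $(m,2\Delta-1,m,\kappa_1)$ and the triple $(m,\Delta-1,\kappa_2)$ with amount $\kappa_i$.
   - If $u$ is a clause, the block starts with a round in which state $m$ has $(m,2\kappa_1,m,0)$ and $(m,\kappa_2,0)$. For each $i\ge3$ with $\kappa_i<\ell$, there follows a round probing $i$ with threshold $\kappa_i$, in which state $m$ has $(m,0,m,0)$ and $(m,0,0)$.
3. A *closing round* has the idle moves $0\to0$ and $s\to4$ for $1\le s\le4$.

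After the last variable, we insert a round whose only move is the idle move $4\to0$. The final round $J$, after the last clause, has only the idle move $4\to4$. There are $O(Nk)$ rounds.

**Lemma 4.** *There is a run under $\Sigma$ if and only if $\Sigma$ has a conflict.*

*Proof.* A run must get from state $0$ to state $4$ among the variables, and again among the clauses. It therefore enters a state $m\in\{1,2,3\}$ for exactly one variable and exactly one clause. Let $e$ and $e'$ be the corresponding occurrences. By the guards, the variable marks $e$ and the clause marks $e'$.

The block of $e$ gives $R_i=\kappa_i(e)$ for $i\ge3$, and it sets $(b,\hat b)=(\kappa_1(e),\kappa_2(e))$. Only idle moves follow until the block of $e'$. Its first round thus enforces $\kappa_i(e)\le\kappa_i(e')$ for $i=1,2$. Its probing rounds have $a_j=0$, which forces $\zeta_j=0$. So $\kappa_i(e)\le\kappa_i(e')$ whenever $i\ge3$ and $\kappa_i(e')<\ell$. For $\kappa_i(e')=\ell$ the inequality is trivial. By (1), $e=e'$ is a conflict.

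Conversely, given a conflict $e$, activate its two blocks and let all idle moves leave $b$ and $\hat b$ unchanged. This satisfies (2). ∎

#### The program

Put $K:=2\Delta$ and $L:=9K$. We regard the tuples and triples as atoms, distinct for distinct rounds, and add atoms $p_j$ and $\bar p_j$. The program contains the selection facts, the constraint $\leftarrow\neg p_0$, and for each round $j$ the rules
$$\bigvee_{y\in T_j}y\leftarrow,\qquad y\leftarrow p_j\ \ (y\in T_j),\qquad \bigvee_{y\in U_j}y\leftarrow,\qquad y\leftarrow\bar p_j\ \ (y\in U_j).$$
For each triple $y\in U_j$ with a guard $\sigma$, it contains $\bar p_j\leftarrow y,\neg\sigma$.

For $1\le j\le J$, there are two weight rules with bound $L$: the rule $f_j$ with head $p_j$, and the rule $g_j$ with head $\bar p_{j-1}$. Their body atoms are positive and have the following weights, all between $0$ and $L$.

| Rule | Body atom | Weight |
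|---|---|---|
| $f_j$ | $p_{j-1}$ | $L$ |
| | $(s,a,s',b)\in T_{j-1}$ | $s'K+2b$ |
| | $z_j$, if round $j$ probes | $1$ |
| | $(s,a,s',b)\in T_j$ | $L-1-sK-a$ |
| $g_j$ | $\bar p_j$ | $L$ |
| | $(\hat s,\hat a,\hat b)\in U_{j-1}$ | $(4-\hat s)K+\hat b$ |
| | $(s,a,s',b)\in T_j$ | $(4+s-s')K$ |
| | $(\hat s,\hat a,\hat b)\in U_j$ | $L-1-(8-\hat s)K-\hat a$ |

We also add the rules $\bar p_J\leftarrow p_J$ and $p_0\leftarrow\bar p_0$, and call them $f_{J+1}$ and $g_0$.

A round $j$ that probes register $i$ with threshold $\theta$ has atoms $z_j,o_{j,0},\dots,o_{j,\ell}$ and the rules
$$\bigvee_{v<\ell}o_{j,v}\leftarrow,\qquad o_{j,v}\leftarrow o_{j,\ell}\ \ (v<\ell),\qquad z_j\leftarrow o_{j,v}\ \ (\theta<v\le\ell).$$
It also has a weight rule $d_j$ with head $o_{j,\ell}$ and bound $\ell$. The body of $d_j$ contains $o_{j,v}$ with weight $\ell-1-v$ for each $v<\ell$, together with the following *input atoms*.

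- If $j$ is the first probe of $i$, they come from all rounds $j'$ that write to $i$. The atom $\bar p_{j'}$ has weight $\ell$, and each triple of $U_{j'}$ has its amount as its weight.
- Otherwise, let $j'$ be the previous probe of $i$. The input atoms are the $o_{j',v}$ for $0\le v\le\ell$, with weights $v$.

**Lemma 5.** *This program satisfies (S1) and (S2) with $p=p_0$, where $Z$ is the set of all atoms other than the selection atoms.*

*Proof.* The rules $f_j$ and $g_j$ give the cycle of implications
$$p_0\Rightarrow p_1\Rightarrow\dots\Rightarrow p_J\Rightarrow\bar p_J\Rightarrow\dots\Rightarrow\bar p_0\Rightarrow p_0 .$$
These atoms derive all tuples and triples. Every register $i\ge3$ has a writing round, so they also derive each $o_{j,\ell}$ in turn, and hence all probe atoms. This proves (S1).

Let $C\subseteq\Sigma\cup Z$ satisfy the reduct and omit $p_0$. Then $C$ omits the whole cycle. Choose from $C$ one tuple and one triple in each round. Their guards lie in $\Sigma$.

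We claim that, for each probe $j$ of a register $i$, the set $C$ contains some $o_{j,v}$ with $v\ge\min\{R_i,\ell\}$. The input atoms of $d_j$ in $C$ weigh at least $\min\{R_i,\ell\}$, by definition for the first probe and by induction for later ones. If $o_{j,\ell}\in C$, the claim holds. Otherwise, some $o_{j,v}$ with $v<\ell$ lies in $C$, and the body of $d_j$ weighs at most $\ell-1$. Hence $\min\{R_i,\ell\}+\ell-1-v\le\ell-1$, as required. In particular, $\zeta_j=1$ implies $z_j\in C$.

The bodies of $f_j$ and $g_j$ weigh at most $L-1$ in $C$. Since weights are non-negative, we obtain for $1\le j\le J$
$$s'_{j-1}K+2b_{j-1}+\zeta_j\le s_jK+a_j, \tag{3}$$
$$(\hat s_j-\hat s_{j-1})K+\hat b_{j-1}\le(s'_j-s_j)K+\hat a_j. \tag{4}$$
The numbers $2b_{j-1}+\zeta_j$, $a_j$, $\hat b_{j-1}$ and $\hat a_j$ all lie in $[K]$. Comparing the coefficients of $K$ therefore gives
$$\hat s_j-\hat s_{j-1}\ \le\ s'_j-s_j\ \le\ s'_j-s'_{j-1}.$$
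Summed over $j$, both outer expressions equal $4$, because $\hat s_0=s'_0=0$ and $\hat s_J=s'_J=4$. So all these inequalities are equalities, which yields $s_j=s'_{j-1}$ and $\hat s_j=s'_j$. Now (3) and (4) reduce to the inequalities in (2). We have found a run.

Conversely, take a run. Let $C$ consist of $\Sigma$, the chosen tuples and triples, and the following atoms for each probe $j$ of a register $i$:

- the atom $o_{j,R_i}$ if $R_i<\ell$, and all $o_{j,v}$ otherwise;
- the atom $z_j$ if $\zeta_j=1$.

If $R_i<\ell$, the body of $d_j$ weighs exactly $\ell-1$. Otherwise its head lies in $C$, and so does $z_j$, because $\theta<\ell$. Condition (2) implies (3) and (4), so the bodies of $f_j$ and $g_j$ are false. The remaining rules of the reduct hold by construction. Together with Lemma 4, this proves (S2). ∎

#### The treewidth

**Lemma 6.** *The program has a TD of width at most $k$ in which every bag contains at most three of the rules $f_j$, $g_j$.*

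*Proof.* Call the rules $f_j$, $g_j$ and $d_j$ *wires*. Let $D_j$ contain, for each register $i\ge3$, the rule $d_{j'}$ of its first probe $j'\ge j$, if there is one. Then $|D_j|\le k-2$ and $|D_{j+1}\setminus D_j|\le1$. Form a path that has, for $j=0,\dots,J$ in turn, the three bags
$$P_j=\{f_j,g_j\}\cup D_j\cup D_{j+1},$$
$$P'_j=\{f_j,f_{j+1},g_j\}\cup D_{j+1},\qquad P''_j=\{f_{j+1},g_j,g_{j+1}\}\cup D_{j+1}.$$
Here and below, undefined wires are omitted. Every bag has at most $k+1$ elements, and every wire occupies an interval of the path.

The other vertices split into gadgets, with no edges between different gadgets. We attach each gadget to the path by bags with at most $6\le k+1$ elements. A rule whose one or two atoms share a bag can be placed in a new leaf bag with these atoms, so we do not list such rules.

*Tuples of round $j$.* The gadget contains $p_j$, the atoms of $T_j$ and their disjunctive fact. Its neighboring wires $f_j$, $f_{j+1}$ and $g_j$ lie in $P'_j$. Attach a bag holding these wires, $p_j$ and the fact. For each tuple, attach to this bag a copy of it extended by the tuple.

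*Triples of round $j$.* The gadget contains $\bar p_j$, the atoms of $U_j$ and their fact. Its neighboring wires are $g_j$, $g_{j+1}$ and, in a writing round, at most one member of $D_{j+1}$. For $j=J$, the wire $f_{J+1}$ takes the place of $g_{J+1}$. All of them lie in $P''_j$. Unless the round is guarded, proceed as for the tuples.

A guarded round has only the two neighboring wires $g_j$ and $g_{j+1}$. Its gadget also includes the guard rules and the selection fact and selection atoms of its item. Deleting $\bar p_j$ and the fact of $U_j$ from the gadget leaves a forest. Take a TD of this forest of width one, and add the two wires and the two deleted vertices to every bag.

*Probe of round $j$.* Let $d^+$ be the wire of the next probe of the same register. The neighboring wires $d_j$, $d^+$ and $f_j$ lie in $P_j$. Attach the bag $\{d_j,d^+,f_j,z_j\}$. Below it, attach a bag holding $d_j$, $d^+$, $z_j$, $o_{j,\ell}$ and the disjunctive fact of the probe. For each $v<\ell$, attach to the latter bag a copy of it extended by $o_{j,v}$. ∎

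#### Completing the proof

The construction takes time polynomial in $N$, $k$ and $\ell$. If $\ell\ge18$, then $L\le\ell$, and the theorem follows from Lemmas 3, 5 and 6.

If $\ell<18$, then $\Delta=1$ and $L=18$. Each rule $f_j$ or $g_j$ then has at most $c$ atoms, for an absolute constant $c$. Replace each of these weight rules, with head $h$ say, by the rules $h\leftarrow S$ for all sets $S$ of its body atoms that have weight at least $L$. The old rule and the new rules are negation-free and have the same models, so the answer sets do not change. Only the weight rules $d_j$ remain, and their weights and bounds are at most $\ell$.

In the TD of Lemma 6, replace each eliminated rule by all of its atoms, and put each new rule in a leaf bag with its atoms. This is again a TD, since the subtree of a rule meets the subtree of each of its atoms. The width grows by at most $3c$. For $k\ge3c+5$, we therefore run the construction with $k-3c$ in place of $k$, which decreases $W$ by at most a constant factor. For $k<3c+5$ and $\ell<18$, the value $W(k,\ell)$ is bounded, and we choose $\gamma$ so small that $\gamma W(k,\ell)<1$. ∎

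### A.6 Proof of Theorem 5 (Choice Rules)

By Lemma 2, we can give the occurrences of $\varphi$ distinct names $\kappa(e)$ from an antichain of $[3]^d$, where $3^d/\sqrt d=O(N)$.

We build one *side* for the variables and one for the clauses, with separate atoms. On each side, list the $N$ occurrences so that those of the same item are consecutive. For the $m$-th occurrence $e$, with item $u$ on this side, introduce atoms $y_m$ and $t_m$ and the rules
$$t_m\leftarrow y_m,\qquad p\leftarrow y_m,\neg\sigma(u,e).$$
Add the fact $y_1\vee\dots\vee y_N\leftarrow$ and, for $m<N$, the rules $t_{m+1}\leftarrow t_m$ and $p\leftarrow t_m,y_{m+1}$.

For the atom $y$ of an occurrence $e$, put $v_i(y):=\kappa_i(e)$ on the variable side and $v_i(y):=2-\kappa_i(e)$ on the clause side.

- If $v_i(y)=0$, introduce an atom $b_{y,i}$ and the rule $b_{y,i}\vee y\leftarrow$.
- If $v_i(y)=2$, introduce an atom $h_{y,i}$ and the rule $p\leftarrow h_{y,i},y$.

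For $i=1,\dots,d$, add a choice rule $r_i$ whose head consists of all atoms $h_{y,i}$ and whose positive body consists of all atoms $b_{y,i}$. Omit it if its head is empty. Finally, add the selection facts, the constraint $\leftarrow\neg p$, and $a\leftarrow p$ for every atom $a\ne p$ that is not a selection atom. Then (S1) holds.

For (S2), let $C\subseteq\Sigma\cup Z$ satisfy the reduct and omit $p$. It contains exactly one atom $y$ of the long fact on the variable side, and exactly one such atom $y'$ on the clause side. Their occurrences $e$ and $e'$ are marked by the respective items. Suppose $v_i(y)+v_i(y')>2$. Then neither value is $0$, so $C$ contains the whole body of $r_i$, and hence its whole head. One of the values is $2$, so $p$ is derived, a contradiction. Thus $\kappa(e)\le\kappa(e')$, and $e=e'$ is a conflict.

Conversely, let $y$ and $y'$ be the two atoms of a conflict. Let $C$ consist of $\Sigma$, $y$, $y'$, the atoms $t_m$ from the positions of $y$ and $y'$ onward, and all $b$- and $h$-atoms that belong to neither $y$ nor $y'$. For each $i$, either $v_i(y)=v_i(y')=1$ and $C$ contains the head of $r_i$, or one value is $0$ and $C$ misses a body atom of $r_i$. All other rules of the reduct hold by construction. This proves (S2), so Lemma 3 applies.

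To bound the treewidth, put $p$, the two long facts and $r_1,\dots,r_d$ in every bag. For each side, use a path whose $m$-th bag also holds $y_m,t_m,y_{m+1},t_{m+1}$ and the selection atoms of the items at positions $m$ and $m+1$. Each $b$- or $h$-atom gets a bag with its atom $y$, attached to this path. Every remaining rule has at most three atoms, which share a bag, and it gets a leaf bag.

The width is $k=d+O(1)$, so $3^k/\sqrt k=O(N)$. The program has size polynomial in $N$. An algorithm with runtime $2^{o(3^k/\sqrt k)}\|I(\Pi)\|^{O(1)}$ would therefore decide $\varphi$ in time $2^{o(N)}$, contradicting ETH. ∎
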